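# How to Smooth Order-Restricted Tables with a Fixed Number of Rows in Expected Linear Time

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For a real $m\times n$ table, we find an exact unweighted $L_1$ additive fit with ordered row and column effects, together with an optimal $\{0,\pm1\}$ dual solution, in expected time $O(m^2n+m^{19})$. This is linear when $m$ is fixed. Expected linear time is also obtained for multi-way tables in which all sides but one are fixed. There the dual solution may have a bounded number of fractional entries.

## 1. Introduction

Let $A=(a_{ij})$ be a real $m\times n$ table. We seek row effects $r_1\le\dots\le r_m$ and column effects $s_1\le\dots\le s_n$ that minimize

$$(P):\quad \sum_{i=1}^m\sum_{j=1}^n|a_{ij}-r_i-s_j|.$$

Chung [1] proved that (P) has a dual with entries in $\{0,\pm1\}$, and solved both problems by a finite algorithm. The dual is a minimum-cost flow problem. For real data and $m\le n$, Orlin's algorithm [2] solves it in time $O(m^2n^2\log^2n)$. For polynomially bounded integer data, the algorithm of Chen et al. [3] takes time $(mn)^{1+o(1)}$, and that of Wice [4] takes expected time $mn\log^{O(1)}n$. None of these bounds is linear in $n$, even for two rows.

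The case $m=1$ is $L_1$ isotonic regression. A priority queue solves it in time $O(n\log n)$ [5], and linear time follows from a recent theorem of Berendsohn, Gorbachev and Kozma [6]. For fixed $m$ and unordered columns, Zemel's method [7] gives linear time, because the columns are independent once $r$ is known. The order restriction destroys this independence. Closely related matroid problems with a few colour quotas were studied by Gabow and Tarjan [8] and by Frederickson and Srinivas [9]. We know of no earlier linear bound for (P) with any $m\ge2$.

We solve (P) and its dual in expected time $O(m^2n+m^{19})$, for arbitrary real data and any partial order on the rows. For fixed $m$ this is optimal, since the output contains $n$ numbers. We also obtain expected time $O(n)$ when $r$ is restricted to any fixed rational polyhedral cone. This covers multi-way tables with one long side, whose duals are in general not flow problems. The output is always exact, and only the running time is random. The gain concerns long tables: for nearly square tables our bound does not improve those above.

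The algorithm uses a small sample to choose $2m$ vectors of row effects. The corresponding one-way fits bracket an optimal dual solution and determine at least half of its variables. Bracketing by sampling goes back to Floyd and Rivest [10], and was used for $L_1$ regression by Portnoy and Koenker [11]. Our comparison of optimal flows is in the style of Granot and Veinott [12], and Section 4 adapts the proximity argument of Hochbaum and Shanthikumar [13].

An arithmetic operation, a comparison or the choice of a uniform random index costs one unit of time. We repeatedly use the conformal decomposition theorem [14]: a signed flow is a sum of flows on simple cycles and on simple paths from nodes of positive net outflow to nodes of negative net outflow, each agreeing with it in sign on every arc used.

## 2. Dual Problem

For a polyhedral cone $K\subseteq\mathbb R^m$, let $(P_K)$ be the problem (P) with the restriction on $r$ replaced by $r\in K$. Put $W_i=\sum_jw_{ij}$ and $c_j=\sum_i\sum_{l\le j}w_{il}$. The linear programming dual is

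$$(D_K):\quad\max\sum_{i,j}a_{ij}w_{ij}$$

subject to

$$\begin{aligned}
(D\text{-}1):&\quad -1\le w_{ij}\le1\ \text{ for all }(i,j),\\
(D\text{-}2):&\quad c_1,\dots,c_{n-1}\ge0,\quad c_n=0,\\
(D\text{-}3):&\quad r\cdot W\le0\ \text{ for all }r\in K.
\end{aligned}$$

Feasible solutions satisfy

$$\sum_{i,j}|a_{ij}-r_i-s_j|\ \ge\ \sum_{i,j}a_{ij}w_{ij}-r\cdot W+\sum_{j<n}c_j(s_{j+1}-s_j)\ \ge\ \sum_{i,j}a_{ij}w_{ij}.$$

The two optimal values are equal. Hence, as in [1], feasible solutions are both optimal exactly when the following hold.

CONDITION A: $r_i+s_j\le a_{ij}$ if $w_{ij}>-1$, and $r_i+s_j\ge a_{ij}$ if $w_{ij}<1$.

CONDITION B: $r\cdot W=0$, and $s_j=s_{j+1}$ if $c_j>0$.

LEMMA 2.1. *Given an optimal $w$, one can compute in time $O(m^2n)$ numbers $D_{ik}\in\mathbb R\cup\{\infty\}$ such that $r$ is the row part of an optimal solution of $(P_K)$ if and only if*

$$r\in K,\qquad r\cdot W=0,\qquad r_i-r_k\le D_{ik}\ \text{ for all }i,k.\tag{2.1}$$

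*For such an $r$, an optimal $s$ is found in time $O(mn)$.*

PROOF: Divide the columns into blocks by cutting after each $j$ with $c_j=0$. For a block $J$, let $U_{iJ}$ be the least $a_{ij}$ with $j\in J$ and $w_{ij}>-1$. Let $L_{iJ}$ be the greatest $a_{ij}$ with $w_{ij}<1$ and $j$ in $J$ or an earlier block. Empty minima are $\infty$ and empty maxima are $-\infty$.

An optimal $s$ has a constant value $s_J$ on $J$, and $L_{kJ}-r_k\le s_J\le U_{iJ}-r_i$. So (2.1) is necessary with $D_{ik}=\min_J(U_{iJ}-L_{kJ})$.

Conversely, given (2.1), put $s_J=\max_k(L_{kJ}-r_k)$. This is finite because $w$ sums to zero on the first block. It is nondecreasing in $J$ and satisfies Conditions A and B. ∎

We next embed the dual in a class of problems closed under fixing variables. An *instance* has items $t=1,\dots,N$, each with a row $\rho(t)$ and a value $a_t$. It also has integers $u_0=0,u_1,\dots,u_N$ with $u_q-u_{q-1}\in\{0,1\}$, and costs $\kappa_{ik}\ge0$ for all rows $i\ne k$. Define

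$$B=\Big\{x\in[0,1]^N:\ \sum_{t\le q}x_t\le u_q\ (q<N),\ \ \sum_tx_t=u_N\Big\},$$

$$Y_i(x)=\sum_{\rho(t)=i}x_t,\qquad(\partial b)_i=\sum_{k\ne i}(b_{ik}-b_{ki}).$$

For $d\in\mathbb R^m$ with $\sum_i d_i=u_N$, consider

$$(F_d):\quad\max\ a\cdot x-\kappa\cdot b\quad\text{subject to}\quad x\in B,\quad b\ge0,\quad Y(x)-\partial b=d.$$

This is a flow problem on the rows and on further nodes $v_1,\dots,v_N$. The *item arc* $\rho(t)\to v_t$ carries $x_t$, the arc $v_q\to v_{q+1}$ carries $\sum_{t\le q}x_t$, and the *row arc* $k\to i$ carries $b_{ik}$. Row $i$ has net outflow $d_i$, and $v_N$ absorbs $u_N$.

The problem is feasible and bounded. Call an optimal solution *canonical* if it maximizes $\sum_t2^{-t}x_t$ among optimal solutions. This notion is used only in proofs.

For the table, take two items $t,t'$ of value $a_{ij}$ and row $i$ for each cell $(i,j)$, so that $N=2mn$. List the items by columns, in the order $n,n-1,\dots,1$. In each column let $u$ increase at the first $m$ items only. Put

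$$w_{ij}=x_t+x_{t'}-1.\tag{2.2}$$

The constraints of $B$ at the ends of columns are (D-2), and they imply the other prefix constraints. So (2.2) maps $B$ onto the set defined by (D-1) and (D-2). Moreover $W=Y(x)-n\mathbf 1$, and $a\cdot x$ differs from the dual objective by a constant.

Suppose that some items are fixed at values in $\{0,1\}$ that agree with a point of $B$. The remaining items have a prescribed total and integer prefix bounds $u'_p$, where we take $u'_0=0$. Replace these bounds by the equivalent bounds $\min_p\,(u'_p+\max(q-p,0))$, which two sweeps compute, and subtract the fixed values from $d$. This produces a smaller instance in time $O(N+m)$.

LEMMA 2.2. *Suppose that each $\kappa_{ik}$ is $0$ or $M$, where $M>\sum_t|a_t|$. If some feasible solution of $(F_d)$ uses no row arc of cost $M$, then no optimal solution uses one.*

PROOF: Subtract that solution from an optimal one and decompose the difference conformally into cycles. A cycle through a row arc of cost $M$ has value at most $\sum_t|a_t|-M<0$ per unit. Removing it would improve the optimal solution. ∎

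Given $r\in\mathbb R^m$, rank the items by their *keys* $a_t-r_{\rho(t)}$. A larger key ranks higher, and on a tie the smaller index ranks higher. For $q=1,\dots,N$, insert item $q$ into a heap, and then delete the lowest item if $u_q=u_{q-1}$. Let $x(r)$ be the indicator vector of the survivors, and put $y(r)=Y(x(r))$.

We use the following theorem of [6, Section 2]: *given a sequence of insertions and delete-min operations on an initially empty heap, a deterministic comparison algorithm finds the set of survivors in time linear in the length of the sequence.* Thus $x(r)$ is computable in time $O(N)$.

Let $H_t$ be the set of items ranked above $t$. For real $\eta$ define

$$R_\eta(H)=\min_{0\le q\le N}\big(u_q+\eta q+|H\cap(q,N]|\big),\qquad x_t^\eta(r)=R_\eta(H_t\cup\{t\})-R_\eta(H_t).$$

Splitting the minimum at $t$ gives

$$x_t^\eta(r)=\operatorname{clip}\ \min_{q\ge t}\ \max_{p<t}\big(u_q-u_p+\eta(q-p)-|H_t\cap(p,q]|\big),\tag{2.3}$$

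where clip denotes truncation to $[0,1]$.

LEMMA 2.3. *The vector $x(r)$ equals $x^0(r)$, and it maximizes the pair $\big(\sum_t(a_t-r_{\rho(t)})x_t,\ \sum_t2^{-t}x_t\big)$ lexicographically over $B$. If $r$ is raised by a constant on a set $S$ of rows, then $y_i(r)$ does not increase for $i\in S$ and does not decrease for $i\notin S$.*

PROOF: After step $q$ the heap holds $u_q$ items, so $x(r)\in B$. Let $H$ be an upper set of the ranking, and let $h_q$ count its members in the heap after step $q$. Then
$$h_q=\min\big(u_q,\ h_{q-1}+|H\cap\{q\}|\big),$$
whence $h_N=R_0(H)$. This proves $x(r)=x^0(r)$.

Every $x\in B$ has $\sum_{t\in H}x_t\le R_0(H)$. By summation by parts, $x(r)$ therefore maximizes each linear function whose coefficients respect the ranking. The coefficients $a_t-r_{\rho(t)}+\theta2^{-t}$ do so for all small $\theta>0$, which gives the lexicographic assertion.

Finally, raising $r$ on $S$ can only enlarge $H_t$ when $\rho(t)\in S$, and can only shrink it otherwise. Apply (2.3). ∎

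Call $(r,b)$ *admissible* if $b\ge0$ and $r_i-r_k\le\kappa_{ik}$ for all $i\ne k$, with equality whenever $b_{ik}>0$. The next lemma extracts information about an exact optimum from an admissible pair with the wrong row sums.

LEMMA 2.4. *Let $(r,b)$ be admissible, let $(x^*,b^*)$ be canonical for $(F_d)$, and put $e=y(r)-\partial b-d$. Suppose that $\sigma\in\{\pm1\}$ and $\sigma e_k\le0$ for every row $k$ other than $i$. Then*

$$\sigma\big(x_t(r)-x_t^*\big)\ge0\ \text{ whenever }\rho(t)=i,\qquad\sum_{\rho(t)=i}|x_t(r)-x_t^*|\le|e_i|.$$

PROOF: At a feasible point $(x',b')$ of $(F_{d+e})$ the objective equals

$$\sum_t(a_t-r_{\rho(t)})x'_t+r\cdot(d+e)-\sum_{k\ne l}(\kappa_{kl}-r_k+r_l)b'_{kl}.$$

By Lemma 2.3 and admissibility, $(x(r),b)$ is canonical for $(F_{d+e})$.

Decompose $\sigma[(x(r),b)-(x^*,b^*)]$ conformally. Each cycle can be added to one of the two solutions and subtracted from the other, preserving feasibility. Since both are canonical, the cycle changes neither the objective nor $\sum_t2^{-t}x_t$. A nonempty signed sum of distinct powers of two is nonzero, so the cycle has no item arc.

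All the paths start at $i$, and together they carry $|e_i|$. Such a path, being simple, can use an item arc of row $i$ only as its first arc, and then in the forward direction. Both assertions follow. ∎

We can now state the results. Their proofs are completed in Sections 3 and 4.

THEOREM 2.5 (Main Theorem). *Let $\prec$ be a partial order on the rows, and let $K=\{r:r_i\le r_k\text{ for }i\prec k\}$. For every real $m\times n$ table, optimal solutions $(r,s)$ of $(P_K)$ and $w\in\{0,\pm1\}^{m\times n}$ of $(D_K)$ can be computed in expected time $O(m^2n+m^{19})$.*

THEOREM 2.6. *Fix $m$ and a rational polyhedral cone $K\subseteq\mathbb R^m$. For every real $m\times n$ table, optimal solutions of $(P_K)$ and $(D_K)$ can be computed in expected time $O_K(n)$. All but $O_K(1)$ entries of the dual solution lie in $\{0,\pm1\}$.*

## 3. Algorithm

For $m=1$, the vector $x(0)$ solves the dual and Lemma 2.1 gives the fit. So let $m\ge2$.

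Once, at the start, replace $a_t$ by $a_t+\varepsilon(2Nt^2+t)$. For $t\ne t'$, the integer $2N(t^2-t'^2)+(t-t')$ determines $t-t'$ by its residue modulo $2N$, and then determines $t+t'$. So for small $\varepsilon>0$,

$$\text{the differences }a_t-a_{t'}\ (t\ne t')\text{ are pairwise distinct.}\tag{3.1}$$

For small $\varepsilon$, an optimal solution of the perturbed problem is also optimal for the original one. We store numbers $\alpha+\varepsilon\beta$ as pairs and compare them lexicographically. Only finitely many different comparisons can arise below for a given table, so this simulates one sufficiently small real $\varepsilon$. Property (3.1) survives the fixing of items and is assumed from now on.

By (3.1), no keys tie within a row, and at most one pair of keys ties between any two rows. The set $H_t$ of an untied item is locally constant in $r$. Hence

$$\|x(r')-x(r)\|_1\le m^2\quad\text{for all }r'\text{ sufficiently near }r.\tag{3.2}$$

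Consider an instance with $N\ge48m^5$ and integral $d$. Put

$$\Delta=\lfloor N/(48m^3)\rfloor\ge m^2,\qquad\delta=12m\Delta.$$

We first construct an estimate of $y(r)$ that looks at few items.

LEMMA 3.1. *For some $Z=O(m^{14}\log^3N)$, one can draw in time $O(Z\log N)$ a list of at most $Z$ pairs of items and a function $\hat y$ with the following properties. The value $\hat y(r)$ is computable in time $O(Z)$, and it depends on $r$ only through the ranking within each listed pair. With probability at least $1/2$,*

$$\|\hat y(r)-y(r)\|_1\le\Delta\quad\text{for all }r\in\mathbb R^m.\tag{3.3}$$

PROOF: Let $\eta=\Delta/(4N)$. By (2.3), $x_t^{-\eta}\le x_t\le x_t^{\eta}$. Summing along the ranking gives

$$\sum_tx_t^{\pm\eta}=R_{\pm\eta}(\{1,\dots,N\})-R_{\pm\eta}(\emptyset).$$

This is at most $u_N+\eta N$ for the upper sign, and at least $u_N-\eta N$ for the lower sign. Thus, for every $r$,

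$$\sum_t(x_t^\eta-x_t^{-\eta})\le2\eta N.\tag{3.4}$$

Draw a multiset $\mathcal T$ of $Q$ items. For each distinct $t\in\mathcal T$ and each $l=0,\dots,\lceil\log_2N\rceil$, draw $Q$ items from $J_l=[t-2^l,t+2^l]\cap[1,N]$, sort them by index, and pair each with $t$ in the list. All draws are uniform and independent.

Let $I$ be a nonempty integer interval of the form $(p,t)$ or $(t,q]$. Take the least $l$ with $2^l\ge|I|$, so that $I\subseteq J_l$ and $|J_l|\le4|I|$. Let $\hat h_t(I)$ be $|J_l|/Q$ times the number of draws from $J_l$ that lie in $H_t\cap I$. Put $\hat h_t(\emptyset)=0$, and define

$$\hat x_t=\operatorname{clip}\Big(\min_{q\ge t}\big(u_q-\hat h_t((t,q])\big)-\min_{p<t}\big(u_p+\hat h_t((p,t))\big)\Big),\qquad\hat y_i=\frac NQ\sum_{t\in\mathcal T,\ \rho(t)=i}\hat x_t.$$

As functions of $q$ and $p$, the estimates are step functions with $O(Q\log N)$ pieces. Since $u$ is nondecreasing, only the left end of each piece needs examination. So $\hat y$ is evaluated in time $O(Q^2\log N)$.

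For a fixed ranking we require three things:

1. Each $\hat h_t(I)$ is within $\eta|I|$ of $|H_t\cap I|$.
2. The mean of $x_t^\eta-x_t^{-\eta}$ over $\mathcal T$ is within $\eta$ of its mean over all items.
3. For each $\chi\in\{\pm1\}^m$, the mean of $\chi_{\rho(t)}x_t$ over $\mathcal T$ is within $\eta$ of its mean over all items.

These are at most $N^2+1+2^m$ inequalities. By Hoeffding's inequality, applied conditionally on $\mathcal T$ for the first kind, each fails with probability at most $2\exp(-Q\eta^2/8)$.

The ranking is constant on each face of an arrangement of at most $N^2/2$ hyperplanes in $\mathbb R^m$, so there are at most $(N^2+1)^m$ rankings. Hence some $Q=O(\eta^{-2}m\log N)=O(m^7\log N)$ makes all the requirements hold for all $r$, with probability at least $1/2$.

The first requirement and (2.3) then give $x_t^{-\eta}\le\hat x_t\le x_t^\eta$. By the second and (3.4), replacing $\hat x_t$ by $x_t$ changes $\hat y$ by at most $3\eta N$ in the $\ell_1$ norm. By the third, the resulting vector is within $\eta N$ of $y$. The total error is at most $4\eta N=\Delta$. ∎

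**Pruning algorithm 3.2.**

Draw $\hat y$. For each row $i_0$ and each $\sigma\in\{\pm1\}$, put
$$d'=d+\sigma\delta\,(m\mathbf 1_{\{i_0\}}-\mathbf 1),$$
and make one *run* of the following steps, starting from $r=0$ and $b=0$.

Step 1: Sort the coordinates of $\hat z=\hat y(r)-\partial b-d'$, and let $G$ be the largest gap between consecutive ones. If $G<12\Delta$, go to Step 4. Otherwise let $S$ be the set of rows above this gap, and put $\gamma=\lfloor G/12\rfloor$.

Step 2: Consider the variables $b_{ki}$ with $k\notin S$ and $i\in S$. If their sum is at least $\gamma$, lower them by integer amounts totalling $\gamma$, keeping them nonnegative, and return to Step 1. Otherwise set them all to zero.

Step 3: Put
$$\Lambda=\min_{i\in S,\,k\notin S}(\kappa_{ik}-r_i+r_k),\qquad\hat f(\lambda)=\sum_{i\in S}\big(\hat y_i(r)-\hat y_i(r+\lambda\mathbf 1_S)\big).$$

1) If $\hat f(\Lambda)<3\gamma$, raise $r$ by $\Lambda$ on $S$, and add $\gamma$ to $b_{ik}$ for one pair attaining $\Lambda$.

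2) Otherwise sort the numbers $0$, $\Lambda$, and all $\lambda\in(0,\Lambda)$ at which a listed pair with exactly one member in a row of $S$ has equal keys under $r+\lambda\mathbf 1_S$. By bisection, find consecutive ones $\lambda'<\lambda''$ with $\hat f(\lambda')<3\gamma\le\hat f(\lambda'')$. Raise $r$ by $\lambda''$ on $S$.

Return to Step 1.

Step 4: Compute $x^{i_0,\sigma}=x(r)$ exactly, and test whether
$$\|y(r)-\partial b-d'\|_\infty\le\delta-\Delta.\tag{3.5}$$

If a test fails, or a run exceeds the iteration bound of Proposition 3.3, start the whole algorithm again with a new $\hat y$. When all $2m$ tests have passed, fix each item $t$ with $x_t^{\rho(t),+1}=x_t^{\rho(t),-1}$ at this common value.

PROPOSITION 3.3. *The pair $(r,b)$ is always admissible. If (3.3) holds, each run reaches Step 4 after at most $1+\lceil576m^3\ln(N+\|d'\|_1)\rceil$ iterations, and passes the test (3.5).*

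PROOF: The initial pair is admissible because $\kappa\ge0$. Raising $r$ on $S$ by at most $\Lambda$ preserves all the inequalities. It loosens only those for $r_k-r_i$ with $k\notin S$ and $i\in S$, and Step 2 has set the corresponding variables to zero. A variable is increased only when its inequality is tight. This proves admissibility.

Assume (3.3), and put $z=y(r)-\partial b-d'$. This integer vector sums to zero, and $\|z-\hat z\|_1\le\Delta$. Hence at Step 1,

$$\|z\|_\infty\le\max_iz_i-\min_iz_i\le(m-1)G+\Delta.\tag{3.6}$$

When $G<12\Delta$, this gives (3.5).

Otherwise $\gamma\ge\Delta$. By Lemma 2.3 and the definition of $\partial$, the iteration can only lower $z$ on $S$ and raise it off $S$. Let $T$ be the total decrease on $S$, which equals the total increase off $S$. We claim that

$$\gamma\le T\le10\gamma.$$

If the iteration ends in Step 2, then $T=\gamma$. Otherwise Step 2 contributes less than $\gamma$. Define $f$ like $\hat f$, with $y$ in place of $\hat y$, so that $f\ge0$ and $|f-\hat f|\le2\Delta$.

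In the first case, Step 3 contributes $\gamma+f(\Lambda)\in[\gamma,6\gamma]$. In the second it contributes $f(\lambda'')\ge3\gamma-2\Delta\ge\gamma$. For the upper bound, $f(\lambda')\le5\gamma$. On $(\lambda',\lambda'')$ the vector $\hat y(r+\lambda\mathbf 1_S)$ is constant, so $f$ varies there by at most $2\Delta$. By (3.2), it jumps by at most $m^2\le\Delta$ at each end. Thus $f(\lambda'')\le9\gamma$, and the claim follows.

At the start of the iteration, $z_i-z_k\ge G-\Delta\ge11\gamma$ for $i\in S$ and $k\notin S$. So $\Psi=\sum_iz_i^2$ decreases by at least
$$22\gamma T-2T^2\ge2\gamma^2.$$
Since $G\le24\gamma$, (3.6) gives $\Psi\le576m^3\gamma^2$. Each iteration therefore multiplies $\Psi$ by at most $1-1/(288m^3)$. Initially $\Psi\le(N+\|d'\|_1)^2$, and $\Psi\ge2$ before every iteration. The bound follows. ∎

PROPOSITION 3.4. *Algorithm 3.2 takes expected time $O\big(mN+m^{18}\log^5(N+\|d\|_1)\big)$ and leaves at most $N/2$ items unfixed. For every real $d^*$ with $\sum_id_i^*=u_N$ and $\|d^*-d\|_\infty\le\Delta$, every canonical solution of $(F_{d^*})$ agrees with the fixed values.*

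PROOF: By Lemma 3.1 and Proposition 3.3, the expected number of attempts is at most two. An attempt has at most $2m$ runs. A run has $O(m^3\log(N+\|d\|_1))$ iterations, each costing $O(Z\log N)$, and one exact evaluation, costing $O(N)$. This gives the time bound.

Let $(r,b)$ be the final pair of the run for $i$ and $\sigma$, and put $e=y(r)-\partial b-d^*$. By (3.5),
$$\|e-\sigma\delta(m\mathbf 1_{\{i\}}-\mathbf 1)\|_\infty\le\delta.$$
So $\sigma e_k\le0$ for $k\ne i$, and $|e_i|\le m\delta$. For a canonical solution $(x^*,b^*)$ of $(F_{d^*})$, Lemma 2.4 now gives

$$x_t^{i,-1}\le x_t^*\le x_t^{i,+1}\quad(\rho(t)=i),\qquad\sum_{\rho(t)=i}\big(x_t^{i,+1}-x_t^{i,-1}\big)\le2m\delta.$$

Thus the fixed values are correct, and at most $2m^2\delta=24m^3\Delta\le N/2$ items remain. This argument uses only admissibility and the verified inequalities (3.5), so it holds whether or not (3.3) does. ∎

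PROPOSITION 3.5. *For any $N$ and any nonnegative integral $d$ with sum $u_N$, an integral optimal solution of $(F_d)$ can be found in expected time $O(mN+m^{19})$.*

PROOF: Apply Algorithm 3.2 and remove the fixed items, repeating until fewer than $48m^5$ items remain. By Proposition 3.4, an optimal solution of each reduced problem extends by the fixed values to an optimal solution of the preceding one. The number of items at least halves each time, and the current $d$ always has $\ell_1$ norm at most $2N$. The total expected time is therefore $O(mN+m^{18}\log^6N)$.

The second term is at most $m^{19}$ if $m\ge\log^6N$, and at most $\log^{114}N=O(N)$ otherwise.

The last network has $O(m^5)$ nodes and arcs, with integral supplies and integral or infinite capacities. Orlin's algorithm [2], which takes time $O(E\log V\,(E+V\log V))$ on $V$ nodes and $E$ arcs, finds an integral optimal flow in it in time $O(m^{11})$. ∎

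PROOF OF THEOREM 2.5: Use the instance of the table, with $d=n\mathbf 1$. Put $\kappa_{ik}=0$ for $i\prec k$, and $\kappa_{ik}=M=1+\sum_t|a_t|$ otherwise. Choosing one item from each cell gives a feasible solution with $b=0$. So, by Lemma 2.2, an optimal $b$ is supported on the pairs $i\prec k$.

By Farkas' lemma, (D-3) says exactly that $W=\partial b$ for some $b\ge0$ supported on these pairs. Hence Proposition 3.5 and (2.2) give an optimal $w\in\{0,\pm1\}^{m\times n}$ in expected time $O(m^2n+m^{19})$.

Now apply Lemma 2.1 to the unperturbed table. For $r\in K$, the sum $r\cdot W=\sum b_{ik}(r_i-r_k)$ vanishes exactly when $r_i=r_k$ wherever $b_{ik}>0$. So (2.1) is a feasible system of difference inequalities in $m$ unknowns, which the Bellman–Ford algorithm solves in time $O(m^3)$. Lemma 2.1 then supplies $s$. ∎

## 4. Multi-Way Tables

Let $K$ be generated by the rows of a fixed integer matrix $\Gamma$. By (2.2), the dual takes the form

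$$(F'):\quad\max\ a\cdot x\quad\text{subject to}\quad x\in B,\quad\Gamma Y(x)\le h,$$

with $h=n\Gamma\mathbf 1$. This class of problems is also closed under fixing items.

Call $y$ *attainable* if $y=Y(x)$ for a feasible $x$, and put
$$V(y)=\max\{a\cdot x:x\in B,\ Y(x)=y\}.$$
Throughout this section take all $\kappa_{ik}=M$. For a nonnegative integer vector $y$ with sum $u_N$ and $\Gamma y\le h$, Lemma 2.2 shows that $y$ is attainable exactly when an optimal solution of $(F_y)$ has $b=0$. So Proposition 3.5 tests attainability and computes $V(y)$ in expected time $O_K(N)$.

Consider the cones of nonnegative vectors $\nu=(\nu_{ik})_{i\ne k}$ obtained by prescribing a weak sign for each coordinate of $\Gamma\partial\nu$. There are finitely many, and each is rational. Fix an integer $g\ge1$ such that each is generated by integer vectors with entries at most $g$. It depends only on $\Gamma$.

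PROPOSITION 4.1. *Let $y^1$ be attainable and let $\alpha$ be a positive integer. Let $y^0$ maximize $V$ over the attainable points of $y^1+\alpha\mathbb Z^m$. Then some optimal solution $x^*$ of $(F')$ satisfies $\|Y(x^*)-y^0\|_\infty\le m^3g\alpha$.*

PROOF: Let $\bar x$ attain $V(y^0)$, and take an optimal $x^*$ nearest to $\bar x$ in the $\ell_1$ norm. Delete the row arcs and merge all rows into one node. Then $x^*-\bar x$ defines a circulation, which we decompose conformally into simple cycles. Each cycle increases one item $t$ and decreases one item $t'$; call $(\rho(t),\rho(t'))$ its type. For $i\ne k$, let $\mu_{ik}$ be the total amount carried by cycles of type $(i,k)$. Then $Y(x^*)-y^0=\partial\mu$.

By Carathéodory's theorem, $\mu=\sum_l\lambda_l\nu^l$ with at most $m^2$ terms. Here $\lambda_l\ge0$, and the $\nu^l$ are nonzero integer generators, with entries at most $g$, of one of the cones above.

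Suppose that some $\lambda_l\ge\alpha$, and put $\nu=\alpha\nu^l\le\mu$. Scale the cycles of each type $(i,k)$, $i\ne k$, by $\nu_{ik}/\mu_{ik}$, and let $\xi\ne0$ be the item part of their sum. Then $Y(\xi)=\partial\nu$, and by conformality $\bar x+\xi$ and $x^*-\xi$ lie in $B$.

Since $\nu$ and $\mu-\nu$ lie in the same cone, each coordinate of $\Gamma\partial\nu$ lies between zero and the corresponding coordinate of $\Gamma\partial\mu$. So both vectors are feasible for $(F')$. The point $Y(\bar x+\xi)$ lies in $y^1+\alpha\mathbb Z^m$, whence $a\cdot\xi\le0$. Then $x^*-\xi$ is optimal and nearer to $\bar x$, a contradiction.

Hence every $\lambda_l<\alpha$. It follows that $\mu_{ik}\le m^2g\alpha$ and $\|\partial\mu\|_\infty\le m^3g\alpha$. ∎

PROOF OF THEOREM 2.6: We maintain a problem $(F')$ and an attainable integer point $y^1$, initially $n\mathbf 1$.

While $N\ge48m^6g$, put $\alpha=\lfloor\Delta/(m^3g)\rfloor\ge1$. The set $(y^1+\alpha\mathbb Z^m)\cap[0,N]^m$ has $O_K(1)$ points. By examining them all, we find the point $y^0$ of Proposition 4.1 in expected time $O_K(N)$. Then apply Algorithm 3.2 with $d=y^0$.

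Take $x^*$ as in Proposition 4.1. Proposition 3.4 applies to $d^*=Y(x^*)$. By Lemma 2.2, a canonical solution of $(F_{d^*})$ has $b=0$, so it is optimal for $(F')$. Thus the fixed values agree with an optimal solution of $(F')$.

The same argument with $d^*=y^0$ shows that they agree with a feasible solution whose row sums are $y^0$. Subtracting the fixed values from $y^0$ therefore gives an attainable integer point for the reduced problem.

Each round takes expected time $O_K(N)$ and at least halves $N$, so the total is $O_K(n)$. The last problem has bounded size and is solved by enumerating its vertices. Only its variables can be fractional. Finally, (2.1) is a linear system of bounded size, and Lemma 2.1 gives $r$ and $s$ in time $O_K(n)$. ∎

COROLLARY 4.2. *Fix $n_1,\dots,n_p$. For a real $n_1\times\dots\times n_p\times n$ table, nondecreasing vectors $r^1,\dots,r^p,s$ minimizing*

$$\sum\big|a_{i_1\dots i_pj}-r^1_{i_1}-\dots-r^p_{i_p}-s_j\big|$$

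*can be computed in expected time $O(n)$.*

PROOF: Regard the tuples $(i_1,\dots,i_p)$ as rows. The possible vectors $(r^1_{i_1}+\dots+r^p_{i_p})$ form the cone generated by $\pm\mathbf 1$ and the indicators of the sets $\{i_l\ge c\}$. Apply Theorem 2.6, and write the resulting $r$ as a nonnegative combination of these generators. ∎
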